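# Size–Padding Trade-offs of Standard CFLOBDDs against CFLOBDDs over Other Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Context-Free-Language Ordered Binary Decision Diagram (CFLOBDD) splits its variables in half at every level. Variants that split them according to other grammars have been proposed, and a BDD is one such variant. Zhi and Reps showed that replacing a BDD by a standard CFLOBDD increases its size at most cubically. This paper asks the corresponding question for every other grammar: "If $f$ has $n$ variables and a CFLOBDD of size $s$ over grammar $G$, how large must a standard CFLOBDD for $f$ be, when we may reorder the variables and pad them with dummy variables?" We give two answers.

First, a class of grammars can be simulated with polynomial size and polynomial padding if and only if a parameter that we call *stack depth* is $O(\log n)$. Here functions may be multi-valued, and the cost can otherwise be as high as $2^{\Omega(n/\log n)}$.

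Second, we determine the trade-off for the ternary and Fibonacci grammars, up to a constant factor in the exponent:

> For large $n$ and small enough $\varepsilon$, if the variables are padded to $2^k=n^{1+\varepsilon}$ positions, then the worst-case size of the best standard CFLOBDD is $s^{\Theta(\log(1/\varepsilon))}$. Padding to the next power of two costs $s^{\Theta(\log\log n)}$.

The second result holds already for Boolean-valued functions. All upper bounds keep the variable ordering, and all lower bounds hold for every ordering.

## 1 Introduction

CFLOBDDs [12] extend Binary Decision Diagrams (BDDs) with procedure calls. A level-$k$ CFLOBDD reads $2^k$ variables: it calls one procedure on the first half and, depending on the result, another on the second half. Its call structure therefore follows the grammar $X_i\to X_{i-1}X_{i-1}$.

Not every problem has this shape. Sistla et al. [12, §12] and Zhi and Reps [15, §7] suggest letting the user supply the grammar. Their examples include a ternary rule $X_i\to X_{i-1}X_{i-1}X_{i-1}$ and a Fibonacci rule $X_i\to X_{i-1}X_{i-2}$. The alternative is to keep the standard grammar and insert dummy variables. Enough of them will always do, because any parse tree of height $h$ can be padded to a perfect tree with $2^h$ leaves. However, the matched path of an assignment is as long as the padded input, up to a constant factor, and $h$ can be as large as $n-1$.

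A BDD is a CFLOBDD over a left-linear grammar. The cubic bound of Zhi and Reps thus says that this grammar, of the greatest possible height, can be replaced by the standard one at polynomial cost. It is natural to ask whether the same is true of the others:

> Which grammars can standard CFLOBDDs simulate, at what size, and with how many dummy variables?

Let $f$ have $n$ variables and a canonical CFLOBDD of size $s$ over a grammar $G$ with $|G|$ symbols. We place its variables among the $2^k$ positions of a standard CFLOBDD.

**Arbitrary grammars.** The *stack depth* $d$ of $G$ (Definition 4.1) is a weighted count of the B-calls that can be pending at one time. If $k\ge\log n+4$, then size $k^2s^{O(1+d/(k-\log n))}$ suffices (Theorem 5.1). Conversely, every $G$ has a multi-valued function with $s=|G|^{O(1)}$ that needs size $s^{\Omega(d/k)}$ (Theorem 6.1). Hence polynomial size and polynomial padding can be had together exactly when $d=O(\log n)$ (Corollary 6.2).

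**Ternary and Fibonacci grammars.** These have $d=O(\log n)$, so one might expect that they need hardly any padding. They do need it. With $2^k=n^{1+\varepsilon}$ positions, for large $n$ and $\varepsilon$ below a constant, the optimal exponent is $\Theta(\log(1/\varepsilon))$ (Theorems 5.2 and 6.7). The obstruction is arithmetic, and it gives the following dichotomy (Corollary 6.8):

> *For fixed $p$, standard CFLOBDDs simulate CFLOBDDs over the $p$-ary grammars with polynomial size and $n^{1+o(1)}$ positions if and only if $p$ is a power of two.*

The upper bounds are for canonical CFLOBDDs, and their placement of the variables depends only on $G$ and $k$. The lower bounds allow any ordering, any placement of dummies, and non-canonical diagrams.

*Organization.* §2 defines CFLOBDDs over a grammar. §3 explains the difficulty informally. §4 relates the groupings of two diagrams for the same function. §5 proves the upper bounds, and §6 gives the tight instances. §7 discusses related work, and §8 concludes.

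## 2 Background and Terminology

### 2.1 Grammars

A *grammar* $G$ has one terminal $x$ and finitely many nonterminals, each with exactly one rule $X\to YZ$. It is non-recursive, and every symbol is reachable from the start symbol $S$. We write $|G|$ for the number of symbols and $|X|$ for the length of the word derived from $X$. Let $n=|S|\ge2$, so that $n\le 2^{|G|}$.

The leaves of the parse tree are the $n$ variables, in order. A *node* always means a node of this tree, and its length $|v|$ is that of its label. With $X_0=x$, our examples are:

- *standard:* $X_i\to X_{i-1}X_{i-1}$;
- *left-linear:* $X_i\to X_{i-1}\,x$, and *right-linear:* $X_i\to x\,X_{i-1}$;
- *$p$-ary:* $X_i\to X_{i-1}\cdots X_{i-1}$ with $p$ factors, bracketed to the left using auxiliary symbols;
- *Fibonacci:* $X_i\to X_{i-1}X_{i-2}$, with $X_1=x$ as well.

A grammar is *$\beta$-balanced* if $|Y|,|Z|\ge\beta|X|$ in every rule. The $p$-ary grammars are $1/p$-balanced, and the Fibonacci grammars are $1/3$-balanced.

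### 2.2 CFLOBDDs over a Grammar

Let $f:\{0,1\}^n\to V$, for any set $V$. The *residual function* of $f$ at a prefix $u$ is $z\mapsto f(uz)$. For $|u|+m\le n$, let $P_f(u,m)$ be the partition of $\{0,1\}^m$ in which
$$y\sim y'\iff f(uyz)=f(uy'z)\text{ for all }z .$$
This is the partition computed by a BDDpatch of height $m$ [15, §4]. We regard a partition as the function that maps a string to its class. Unfolding the definition shows that
$$g=P_f(u,m)\ \text{ and }\ |u'|+m'\le m\quad\Longrightarrow\quad P_g(u',m')=P_f(uu',m').\tag{1}$$

**Definition 2.1.** The diagram $C_G(f)$ has one *$X$-grouping* for each distinct partition $P_f(u,|X|)$, where $u$ is an assignment to the variables that precede some node labeled $X$. A grouping has an entry vertex and one exit vertex per class.

An $x$-grouping reads one variable. If $X\to YZ$, an $X$-grouping $g$ first calls its *A-callee* $P_g(\text{empty},|Y|)$, and has one *middle vertex* for each exit of that callee. The middle vertex reached by $y$ calls the *B-callee* $P_g(y,|Z|)$, and a return edge leads from the class of $z$ to $g(yz)$. The exits of the unique $S$-grouping carry the values of $f$.

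All callees exist by (1). For the standard grammar, Definition 2.1 gives the canonical CFLOBDD, by the correspondence between groupings and BDDpatches in [15, §4]. We then write $C(f)$. For the left-linear grammar, the exits of the $X_i$-grouping are the residual functions at depth $i+1$, so we obtain the quasi-reduced BDD.

A *mock-CFLOBDD* [12] is any diagram with the standard call structure, whether or not it is canonical.

### 2.3 Terminology Conventions

- Logarithms are binary unless stated otherwise.
- The size of a diagram counts its vertices and edges. Throughout, $s=|C_G(f)|$. Every symbol has a grouping, so $s>|G|\ge\log n$.
- If a diagram as in Definition 2.1 has $e$ exit vertices in total, then its size is $O(e^2)$. Indeed, each grouping has at most $e$ middle vertices, and each B-call has at most one return edge per exit of the caller.
- A *layout* $\pi$ is an injection of the $n$ variables into $2^k$ positions. The remaining positions hold dummy variables, and $f^\pi$ is the resulting function of $2^k$ arguments. A layout is *order-preserving* if it is increasing.
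- A *level-$l$ block* consists of $2^l$ consecutive positions, starting at a multiple of $2^l$. Any two blocks are nested or disjoint. The *pattern* of a block is the word over $\{x,\square\}$ that marks its dummies by $\square$. "Variable" will mean one of the $n$ real variables.

## 3 Overview

### 3.1 Misalignment

A block need not start or end where a node of the parse tree does. At a boundary in the interior of a node, the computation of $C_G(f)$ has a stack of pending B-calls, each of which remembers a middle vertex. A standard grouping that starts or stops there may have to account for all $s^t$ stacks of height $t$. A BDD has no such stack, which is why alignment does not threaten the polynomial bound of [15].

### 3.2 Intuition about Padding

Only part of the stack matters. If a block lies within a node $v$, then the grouping in use at $v$ summarizes everything outside $v$. It is therefore enough to count the calls made inside $v$. Dummy variables let us move block boundaries to places where there are few of them.

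In the ternary tree, descending $t$ more levels locates a boundary with relative precision $3^{-t}$. This suggests that exponent $O(t)$ wastes a fraction $2^{-\Omega(t)}$ of the positions at each scale, so that $t\approx\log(1/\varepsilon)$.

Reordering cannot do better. We will exhibit a function for which every block of a small diagram holds a number of variables with few nonzero signed ternary digits, up to a small error. With little padding, these numbers must almost exactly halve from one level to the next, for many consecutive levels. Such a sequence cannot remain sparse in base 3.

## 4 Structural Relationships between $C_G$ and $C$

### 4.1 Stack Depth and Cheap Offsets

**Definition 4.1.** In the parse tree, an edge to a left child has weight $0$. An edge to a right child whose sibling is labeled $Y$ has weight $\min(1,|Y|/\log|G|)$. Let $d(X)$ be the greatest weight of a path from a node labeled $X$ down to a leaf. The *stack depth* of $G$ is $d(G)=d(S)$.

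An offset $a\in\{0,\dots,|X|\}$ is *$t$-cheap for $X$* if $a=|X|$, or if the path from $X$ to its $(a+1)$-st leaf has weight at most $t$.

The left-linear grammar has $d\le1$, and the right-linear grammar has $d=(n-1)/\log n$. For fixed $\beta$, a $\beta$-balanced grammar has $d=O(\log n)$. Left edges are free, so a descendant reached by a path of weight at most $t$ starts at a $t$-cheap offset.

**Lemma 4.2.** Let $t\ge1$.

(a) A symbol $X$ has at most $|G|^{O(t)}$ offsets that are $t$-cheap.

(b) If $a$ is $t$-cheap for $X$, then each $X$-grouping has at most $s^t$ residual functions at prefixes of length $a$.

*Proof.* (a) An offset $a<|X|$ is the sum of the lengths of the left siblings along its path. At most $t$ of these siblings have length at least $\log|G|$, and the others have total length at most $t\log|G|$. This leaves at most $(|G|+1)^t(1+t\log|G|)$ possible sums.

(b) For $a=|X|$, the residual functions are the exits. For $a<|X|$, we show by induction that there are at most $s^w$ of them, where $w$ is the weight of the path. The case $X=x$ is trivial, so let $X\to YZ$.

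If $a<|Y|$, the residual function is determined by that of the A-callee. Otherwise it is determined by a middle vertex together with a residual function of that vertex's B-callee at offset $a-|Y|$. Because $s>|G|$, the number of middle vertices is at most
$$\min(s,2^{|Y|})\le s^{\min(1,\,|Y|/\log|G|)}.\qquad\square$$

### 4.2 Local Layouts

**Definition 4.3.** An order-preserving layout is *$t$-local* if each block $D$ that holds a variable can be assigned a node $v$, with label $X$, such that:

- **(L1)** the variables in $D$ are those of $v$ between two offsets $a<a'$, both $t$-cheap for $X$;
- **(L2)** the pattern of $D$ is determined by $X$, $a$, and the level of $D$.

The next theorem applies the "level locality" argument of [15] to each grouping of $C_G(f)$ separately.

**Theorem 4.4.** If $t\ge1$ and $\pi$ is a $t$-local layout into $2^k$ positions, then $|C(f^\pi)|\le k^2s^{O(t)}$.

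*Proof.* Each grouping of $C(f^\pi)$ arises from a block $D$ and an assignment to the preceding positions. Blocks that hold only dummies give one single-exit grouping per level.

For any other block, take $v,X,a,a'$ from Definition 4.3. Write the assignment to the preceding variables as $uu'$, where $u$ precedes $v$ and $|u'|=a$. Then $g=P_f(u,|X|)$ is an $X$-grouping of $C_G(f)$. The grouping for $D$ is determined by the pattern of $D$ and by $P_f(uu',a'-a)$, which equals $P_g(u',a'-a)$ by (1).

By (L2), this grouping is therefore determined by $g$, $a$, the level of $D$, and the residual function of $g$ at $u'$. Lemma 4.2 leaves $(k+1)s^{O(t)}$ choices. Its exits correspond to distinct residual functions of $g$ at offset $a'$, so it has at most $s^t$ of them. The total number of exits is thus $(k+1)s^{O(t)}$, and §2.3 bounds the size. $\square$

## 5 The Upper Bounds

It remains to construct local layouts. Both constructions depend only on $G$ and $k$.

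### 5.1 Arbitrary Grammars

**Theorem 5.1.** Let $G$ be any grammar, and suppose that $\lambda=k-\log n\ge4$. There is an order-preserving layout $\pi$ into $2^k$ positions such that, for every $f$,
$$|C(f^\pi)|\le k^2\,s^{O(1+d(G)/\lambda)}.$$

*Proof.* Put $t=\max(1,4d(G)/\lambda)$. For a nonterminal $X$, follow every downward path, and stop at the first node that is a leaf or is reached with weight at least $t$. Let $Y_1,\dots,Y_m$ be the labels of the stopping nodes, from left to right. These nodes partition the variables of $X$. Each is reached with weight less than $t+1\le2t$, and each nonterminal $Y_i$ satisfies $d(Y_i)\le d(X)-t$.

We define patterns $W(X)$ whose lengths are powers of two, starting from $W(x)=x$. To form $W(X)$, write $W(Y_1),\dots,W(Y_m)$ in order, inserting just enough dummies to make each start at a multiple of its own length. Then pad to the next power of two.

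Each of these two paddings at most doubles the length, so $|W(X)|\le4\sum_i|W(Y_i)|$. We claim that
$$|W(X)|\le|X|\cdot4^{1+d(X)/t}.$$
Indeed, $|W(Y_i)|\le|Y_i|\,4^{d(X)/t}$ holds trivially if $Y_i=x$, and by induction otherwise. In particular, $|W(S)|\le n2^{2+\lambda/2}\le2^k$. Extend $W(S)$ with dummies to length $2^k$, and use it as the layout.

Every copy of a pattern $W(X)$ in this construction occupies a block. Given a block $D$ that holds a variable, take the lowest copy that contains $D$, and assign its node to $D$. If $X=x$, there is nothing to check. Otherwise $D$ lies in none of the constituent copies $W(Y_i)$, so it contains every one that it meets. Its variables therefore form a run of whole stopping nodes, which gives (L1) with parameter $2t$.

Moreover, $D$ is the unique block of its level in $W(X)$ that holds the variable at offset $a$, which gives (L2). Theorem 4.4 completes the proof. $\square$

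### 5.2 Balanced Grammars

The preceding construction may lose a constant factor each time it recurses. For balanced grammars, we can make the loss exponentially small in the locality parameter.

**Theorem 5.2.** Fix $\beta>0$. Let $G$ be $\beta$-balanced, and suppose that $2^k\ge n^{1+\varepsilon}$ with $\varepsilon>0$. There is an order-preserving layout $\pi$ into $2^k$ positions such that, for every $f$,
$$|C(f^\pi)|\le k^2\,s^{O(\log(2+1/\varepsilon))}.$$

*Proof.* Put $c=\lceil2+1/\beta\rceil$. Let $Q$ be the least power of two for which $q=Q-c$ is at least $2+2c/\varepsilon$. Then $\log q=O(\log(2+1/\varepsilon))$. Let $J\ge0$ be the greatest integer with $q^{2J}<n$.

For $0\le j\le J$, a *$j$-piece* is a maximal node of length at most $q^{2j}$. The $0$-pieces are the leaves. The parent of a $j$-piece is longer than $q^{2j}$, so the piece is longer than $\beta q^{2j}$. For $j\ge1$, a $j$-piece splits into $(j-1)$-pieces in a way that depends only on its label.

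*Construction.* For each label $X$ of a $j$-piece, we define a pattern $W_j(X)$ with
$$|W_j(X)|\le|X|\,(Q/q)^{2j}.\tag{2}$$
Let $W_0(x)=x$. For $j\ge1$, divide the $(j-1)$-pieces of $X$ greedily, from left to right, into runs of total length at most $q^{2j-1}$. By (2) for $j-1$, the patterns in one run have total length at most $qQ^{2j-2}$. Concatenate them and pad to length exactly $Q^{2j-1}$. We call the result a *$j$-cell*, and let $W_j(X)$ be the concatenation of the cells.

Every run except the last has length more than $q^{2j-1}(1-1/q)$. Since $|X|>\beta q^{2j}$, the number of cells is at most
$$\frac{|X|}{q^{2j-1}(1-1/q)}+1\ \le\ \frac{|X|}{q^{2j-1}}\Bigl(1+\frac2q+\frac1{\beta q}\Bigr)\ \le\ \frac{|X|}{q^{2j-1}}\cdot\frac Qq .$$
This proves (2).

The layout is the concatenation of the patterns of all $J$-pieces, followed by dummies. It fits, because $2J\le\log n$ gives
$$n(Q/q)^{2J}\le n(1+c/q)^{\log n}\le n^{1+2c/q}\le2^k .$$
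For $j\ge2$, a $j$-cell is a concatenation of $(j-1)$-cells followed by dummies. By downward induction on $j$, every cell therefore occupies a block.

*Locality.* Let $D$ be a level-$l$ block that holds a variable. Take the least $j\in\{1,\dots,J\}$ with $2^l\le Q^{2j-1}$. Then $D$ lies in one $j$-cell, and we let $v$ be the $j$-piece that owns this cell. If there is no such $j$, put $j=J+1$ and let $v$ be the root. In both cases, $|v|\le q^{2j}$.

If $j\ge2$, then $D$ contains every $(j-1)$-cell that it meets. Hence, for any $j$, the variables of $D$ form a run of whole $i$-pieces, where $i=\max(j-2,0)$. The parent of an $i$-piece is longer than $q^{2i}\ge|v|/q^4$, and lengths shrink by a factor of at least $1/(1-\beta)$ along each edge. These pieces are thus $O(\log q)$ edges below $v$, which gives (L1) with $t=O(\log q)$.

For (L2), note that $l$ determines $j$. If $j\le J$, the pattern $W_j(X)$ starts at a multiple of $2^l$, so $X$, $a$ and $l$ locate $D$ within it. If $j=J+1$, then $a$ and $l$ locate $D$ in the whole layout. Theorem 4.4 now applies. $\square$

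## 6 Tight Instances

### 6.1 Stack Depth Is Necessary

The hidden-weighted-bit function is $\mathrm{HWB}(z_1,\dots,z_m)=z_w$, where $w=\sum_i z_i$ and $z_0=0$. Bryant [5] proved that its BDD has size $2^{\Omega(m)}$ under every variable ordering.

**Theorem 6.1.** Every grammar $G$ has a function $f$, with $O(|G|^2)$ values, such that $|C_G(f)|\le|G|^{O(1)}$ and the following holds. For every $k$ and every layout $\pi$ into $2^k$ positions, each mock-CFLOBDD for $f^\pi$ has size $|G|^{\Omega(d(G)/k)}$.

*Proof.* Choose a root-to-leaf path of weight $d(G)$. In each left sibling $Y$ along it, call the first $\min(|Y|,\lceil\log|G|\rceil)$ variables *active*. Let the active variables be $z_1,\dots,z_m$. A path has at most $|G|$ nodes, so
$$d(G)\log|G|\le m\le|G|^2 .$$
Define $f$ to be the pair $(w,z_w)$.

*The diagram over $G$ is small.* Nodes without active variables contribute one single-exit grouping per symbol. There are at most $m|G|$ other nodes; let $v$ be one of them.

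Given a prefix $u$, two assignments to $v$ are equivalent exactly when they have equally many active ones and agree on every $z_w$ in $v$ that some completion can select. This condition depends on $u$ only through its number of active ones. Hence $v$ contributes at most $m+1$ groupings.

If $v$ lies within a left sibling of the path, these groupings have at most $2^{\lceil\log|G|\rceil}\le2|G|$ exits. Otherwise $v$ is on the path and no active variable follows it, so they have at most $2(m+1)$ exits, one per value of $f$. The bound on $|C_G(f)|$ follows.

*Every standard diagram is large.* Let $C$ be a level-$k$ mock-CFLOBDD for $f^\pi$. At a given position, the remaining computation is determined by the middle vertices of the pending B-calls. There are at most $k$ such calls, so $f^\pi$ has at most $|C|^k$ residual functions at each depth.

HWB is the second component of $f$, and so it has a BDD of size at most $(m+1)|C|^k$ in the ordering induced by $\pi$. Bryant's theorem and $|C|\ge2$ give $|C|^k\ge2^{\Omega(m)}\ge|G|^{\Omega(d(G))}$. $\square$

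**Corollary 6.2.** For a class of grammars, the following are equivalent.

1. $d(G)=O(\log n)$ throughout the class.
2. For some constant $c$, every $G$ in the class and every (possibly multi-valued) $f$ have a layout $\pi$ into at most $n^c$ positions with $|C(f^\pi)|\le|C_G(f)|^c$.

When they hold, $O(n^{1+\varepsilon})$ positions suffice for polynomial size, for each fixed $\varepsilon>0$.

*Proof.* Given statement 1, apply Theorem 5.1 with $k=\lceil(1+\varepsilon)\log n\rceil+4$, and recall that $\log n<s$. Given statement 2, Theorem 6.1 yields $|G|^{\Omega(d(G)/(c\log n))}\le|G|^{O(c)}$. $\square$

**Example 6.3.** Over the right-linear grammar, the function $(w,z_w)$ has polynomial size. Every standard CFLOBDD for it with polynomial padding has size $2^{\Omega(n/\log n)}$, and every BDD for it has size $2^{\Omega(n)}$. The identification of right-linear CFLOBDDs with BDDs in [15, §7] therefore does not extend from Boolean-valued to multi-valued functions.

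The instance of Theorem 6.1 becomes Boolean-valued after a small change of grammar. Encode $(w,z_w)$ by bits $b_1,\dots,b_r$, with $b_1=z_w$ and $r=O(\log|G|)$. Add a rule $S'\to SR$, where $R$ derives new variables $y_1,\dots,y_r$ left-linearly, and take $\bigvee_i(b_i\wedge y_i)$. The old groupings are unchanged, and the new ones have total size $2^{O(r)}$. Fixing $y=10\cdots0$ leaves HWB, so the lower bound persists.

### 6.2 Ternary and Fibonacci Grammars

For the rest of this section, fix one family of grammars: the $p$-ary grammars, where $p$ is not a power of two, or the Fibonacci grammars. Put $\theta=p$ in the first case and $\theta=\varphi=(1+\sqrt5)/2$ in the second. Implied constants depend on the family, and $\beta$ is its balance constant.

Let $G$ be a sufficiently large member of the family, and let $M$ be an integer with $|G|\le M\le n$. Put $L=\lceil(\log M+2)/\beta\rceil$. A *field* is a maximal node of length at most $L$. Every field is longer than $\log M+2$.

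Each field, and each node above the fields, has a *state* in $\{0,1,\dots,M,\bot\}$. We call $1,\dots,M$ *messages*. The state of a field is

- $0$, if its bits are all zeros or all ones;
- the message $i$, if its bits form the binary numeral of $i$ (which begins with a zero);
- $\bot$, otherwise.

A higher node combines the states of its children by the operation
$$0*r=r*0=r,\qquad i*i=0\ \text{ for messages }i,\qquad r*r'=\bot\ \text{ in all other cases}.$$
Thus messages climb the tree, and two that meet must be equal and then cancel. Let $f_M$ be the Boolean-valued function that accepts exactly when the root has state $0$.

**Lemma 6.4.** $|C_G(f_M)|\le M^{O(1)}$.

*Proof.* Fix a node $v$ at or above the fields, and an assignment to the preceding variables. Call a state of $v$ *live* if some assignment to the later variables then leads to acceptance.

For fixed $r'$, the map $r\mapsto r*r'$ is injective on the states that it does not send to $\bot$. Hence a given completion accepts at most one state of $v$. Two assignments to $v$ are therefore equivalent exactly when their states are equal or neither state is live. The grouping is determined by the label of $v$ and its set $\Lambda$ of live states, and it has at most $M+2$ exits.

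We claim that $\Lambda$ is either $\{0,\dots,M\}$ or a subset of $\{0,i\}$ for some message $i$. At the root, $\Lambda=\{0\}$. Suppose that the claim holds at a node.

- For its right child, the state $r'$ of the left child is fixed. The live set is $\Lambda$ if $r'=0$, a subset of $\{0,r'\}$ if $r'$ is a message, and empty if $r'=\bot$.
- For its left child, the right child can take any state. If $0\in\Lambda$, every state except $\bot$ is live. Otherwise $\Lambda\subseteq\{i\}$ for some $i$, and the live set is a subset of $\{0,i\}$.

This proves the claim, so these nodes contribute $O(M)$ groupings per symbol.

By (1), each grouping strictly inside a field is $P_g(u',m)$, where $g$ is a grouping of the field and $|u'|+m\le L$. For each $g$ there are $2^{O(L)}=M^{O(1)}$ of these partitions, each with at most $2^L$ classes. Since $|G|\le M$, the lemma follows. $\square$

The next lemma shows that a small diagram restricts how many variables a block can hold. A *signed sum* has coefficients $\pm1$, and its terms may repeat.

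**Lemma 6.5.** Let $C$ be a mock-CFLOBDD for $f_M^\pi$, for any layout $\pi$, and put $H=\log|C|/\log M$. The number of variables in any block is within $L\log|C|$ of a signed sum of at most $H+1$ lengths of symbols of $G$.

*Proof.* Fix a block $D$, and set all dummies to zero. A *hybrid* of two assignments follows one of them inside $D$ and the other outside. If two accepted assignments leave $D$ through the same exit vertex, then they entered the same grouping, and both hybrids are accepted. Hence a set of accepted assignments, any two of which have a rejected hybrid, has at most $|C|$ members.

Call a field *inside*, *outside* or *split*, according as all, none or only some of its variables lie in $D$.

*Few fields are split.* Set each split field to all zeros or all ones, and every other field to all zeros. All of these assignments are accepted. If two of them differ on a field, their hybrids fill it with two complementary, non-constant strings. One of these begins with a one and has state $\bot$. There are therefore at most $\log|C|$ split fields.

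*Few edges separate inside from outside.* Truncate the parse tree at the fields. Take a largest set of edge-disjoint paths from inside fields to outside fields, and let $h$ be their number. The paths are vertex-disjoint, because the tree has maximum degree three and the fields are its leaves.

Choose a message for each path, write it at both ends, and set all other fields to zeros. Each message climbs its own path and cancels at the top, so all $M^h$ such assignments are accepted. A hybrid of two different ones has unequal messages on some path, and is rejected. Hence $h\le H$.

By Menger's theorem, deleting some $h$ edges separates the inside fields from the outside fields. Put $\chi=1$ on the components that contain an inside field, and $\chi=0$ elsewhere. By telescoping along root-to-field paths, the fields with $\chi=1$ have total length
$$\chi(\text{root})\,n+\sum_{\text{deleted edges }(v,v')}\bigl(\chi(v')-\chi(v)\bigr)\,|v'|,$$
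where $v'$ is the child. This total differs from the number of variables in $D$ only on account of split fields. $\square$

We need two arithmetic facts. The first says that short signed sums have few possible leading digits; it is proved in Appendix A.

**Lemma 6.6.** For integers $T,E\ge1$, there is a set of $O(T^2)\binom{2E+T}{T}$ points of $\mathbb R/\mathbb Z$ with the following property. If $\xi>2T$ is a signed sum of at most $T$ powers $\theta^i$ with $i\ge0$, then $\log_\theta\xi$ is within $O(\theta^{-E})$ of one of these points, modulo 1.

The second is Baker's theorem, in the following form [1, Theorem 3.1]:

> For fixed positive real algebraic numbers $\alpha_1,\dots,\alpha_r$, there is a constant $c$ such that, for all $B\ge2$ and all integers $b_i$ with $|b_i|\le B$, the sum $\sum_i b_i\ln\alpha_i$ is either zero or at least $B^{-c}$ in absolute value.

Write $\|\cdot\|$ for the distance to the nearest integer. No positive power of $\theta$ is a power of two, so Baker's theorem gives
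$$\|r\log_\theta2\|\ge(2r)^{-O(1)}\quad\text{for all integers }r\ge1.\tag{3}$$
It also shows that, for large $n$ in our family,
$$n\le2^k=n^{1+\varepsilon}\le n^2\quad\Longrightarrow\quad\varepsilon\ge(\log n)^{-O(1)}.\tag{4}$$
Indeed, for $n=p^i$ the quantity $\varepsilon\ln n$ is the nonzero form $k\ln2-i\ln p$. For the Fibonacci number $n=F_i$, it is $k\ln2-i\ln\varphi+\ln\sqrt5+O(n^{-2})$, and the form is nonzero because $\varphi^{2i}$ is irrational. In both cases the coefficients are $O(\log n)$.

**Theorem 6.7.** There is an $\varepsilon_0>0$ such that the following holds for all sufficiently large $G$ in the family and all $|G|\le M\le n$. If $n\le2^k=n^{1+\varepsilon}$ and $\varepsilon\le\varepsilon_0$, then for every layout $\pi$ into $2^k$ positions, each mock-CFLOBDD $C$ for $f_M^\pi$ has
$$|C|\ge M^{\Omega(\log(1/\varepsilon))}.$$

*Proof.* Put $H=\log|C|/\log M$ and $\eta=\max(\varepsilon,1/\log n)^{1/2}$. By (4), it suffices to prove that $H=\Omega(\log(1/\eta))$. We may therefore assume $H\le\log n$. By choosing $\varepsilon_0$ small and $n$ large, we may also assume that $\eta$ is below any given constant.

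*A run of almost exact halvings.* Start with the block of all positions, and repeatedly pass to a half that holds at least half of the current variables. Let $a_j$ be the number of variables after $j$ steps. Then $a_0=n$, $a_{j+1}\ge a_j/2$, and $a_j\le2^{k-j}$. Thus
$$\delta_j=\log(2^ja_j/n)$$
is nondecreasing and lies in $[0,\eta^2\log n]$. For $j\le\frac12\log n$, we have $a_j\ge\sqrt n$.

Let $K=\lfloor1/\eta\rfloor\le\sqrt{\log n}$. The first $\lfloor\frac12\log n\rfloor$ steps contain at least $(\log n)/(4K)$ disjoint windows of $K$ steps. In one window, $\delta_j$ increases by at most $4\eta^2K\le4\eta$. Fix that window, which has $K+1$ indices.

*The block contents are sparse.* Let $\kappa=1$ in the $p$-ary case and $\kappa=1/\sqrt5$ in the Fibonacci case. Up to an error of $O(1)$, each symbol's length is $\kappa$ times a sum of $O(1)$ nonnegative powers of $\theta$. Also, $L\log|C|=O(\log^3n)$. Lemma 6.5 gives
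$$a_j=\kappa\xi_j+O(\log^3n),$$
where $\xi_j$ is a signed sum of at most $T=O(H+1)$ such powers. Since $a_j\ge\sqrt n$, we have $\xi_j>2T$, and the relative error is $O(\eta)$. For $i<j$ in the window, it follows that
$$\log_\theta\xi_i-\log_\theta\xi_j=(j-i)\log_\theta2+O(\eta).\tag{5}$$

*Counting.* Apply Lemma 6.6 with $E=\lceil\log_\theta(1/\eta)\rceil$, and let $N$ be the number of points. If $N>K$, then $N\ge1/\eta$.

Otherwise, two of the first $N+1$ indices in the window are associated with the same point. By (5), some $r$ with $1\le r\le N$ satisfies $\|r\log_\theta2\|=O(\eta)$. Then (3) gives $N\ge\eta^{-\Omega(1)}$.

In both cases, $\log N\ge\alpha E$ for a constant $\alpha>0$. On the other hand, $T\le\mu E$ would imply
$$\log N\le O(\log E)+\mu E\log\frac{e(2+\mu)}{\mu},$$
which is less than $\alpha E$ when $\mu$ is a small enough constant and $E$ is large. Hence $T=\Omega(E)$. Since $T=O(H+1)$ and $E$ is large, $H=\Omega(\log(1/\eta))$. $\square$

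By Lemma 6.4, the bound of Theorem 6.7 is $s^{\Omega(\log(1/\varepsilon))}$, which matches Theorem 5.2. Taking $M=|G|$ gives instances with $s=(\log n)^{O(1)}$, and taking $M=n$ gives instances with $s=n^{O(1)}$.

**Corollary 6.8.** Fix $p\ge2$. If $p$ is a power of two, then standard CFLOBDDs simulate the $p$-ary grammars with size $s^{O(1)}$ and no dummy variables.

For every other $p$, and for the Fibonacci grammars, no layouts into $n^{1+o(1)}$ positions achieve size $s^{O(1)}$ for all Boolean-valued functions. With $O(n)$ positions, and in particular with $2^{\lceil\log n\rceil}$ positions, the worst-case size under the best layout is $s^{\Theta(\log\log n)}$.

*Proof.* Suppose that $p$ is a power of two. In the identity layout, each block of two or more positions lies in a node labeled $X_i$ and is a run of its $p$ factors $X_{i-1}$, for some $i$. This layout is $1$-local, so Theorem 4.4 applies.

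The other statements follow from Theorems 5.2 and 6.7 and Lemma 6.4. For the last one, $2^k=O(n)$ and (4) together give $\log(1/\varepsilon)=\Theta(\log\log n)$. $\square$

## 7 Related Work

*CFLOBDDs and their variants.* The closest work is that of Zhi and Reps [15]. In our terms, they settle the left-linear grammar with $n$ a power of two, obtaining the exact exponent 3 without padding. We treat all grammars, but determine exponents only up to constant factors. The description of groupings by patches and the level-by-level counting in Theorem 4.4 come from their paper. They also indicate that their method bounds the other variants in terms of BDD size. Such a bound does not compare a variant with a standard CFLOBDD, since both may be exponentially smaller than the BDD.

The grammar variants were proposed in [12]. Sistla et al. [13] separate CFLOBDDs from diagrams based on tree automata, with the same balanced tree and ordering on both sides.

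*Balancing and restructuring.* Ganardi et al. [7] convert every straight-line program into one of logarithmic depth with a constant-factor increase in size. Theorem 6.1 shows that no such balancing is possible, even with polynomial growth, for the diagrams built over these programs.

Berkholz et al. [3] simulate Tree Decision Diagrams by BDDs of quasi-polynomial size, and change their variable tree in time polynomial in the input and output. The bound $|C|^k$ in §6.1 is the stack-unfolding argument that also appears there and in Beame et al. [2]. Bova [4] used the hidden-weighted-bit function to separate Sentential Decision Diagrams from BDDs. Our instance in §6.1 follows that idea and fits it to an arbitrary grammar.

*Tree embeddings and number bases.* The nearest precedent for §6.2 is due to Hong, Mehlhorn and Rosenberg [8]. They embed complete ternary trees in complete binary trees with constant dilation and polynomial expansion, and show that expansion below two forces dilation $\Omega(\log\log\log n)$. Their cost is the distance between the images of adjacent vertices. Ours is diagram size, for which we obtain matching exponents throughout the range of small padding.

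Fooling sets [10], and the description of small cuts in complete trees by signed digits, are standard tools. Stewart [14] applied linear forms in logarithms to integers with few digits in two bases, a phenomenon first studied by Senge and Straus [11]. Corollary 6.8 resembles Cobham's theorem [6], although the proof does not use it. For general background on variable orderings, see Knuth [9].

## 8 Conclusion

Two different obstacles can keep a standard CFLOBDD from simulating another grammar. The first is a deep stack. It is absent from BDDs, and for multi-valued functions it is the only obstacle once polynomial padding is allowed. The second is a mismatch between the lengths of the grammar's symbols and the powers of two. For the ternary and Fibonacci grammars, this mismatch costs an exponent of $\Theta(\log(1/\varepsilon))$ at $n^{1+\varepsilon}$ positions, for small $\varepsilon$ and large $n$. In neither case does reordering improve the worst-case exponent by more than a constant factor.

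*Future Work.* Theorems 5.1 and 6.1 leave a gap for general grammars when $k-\log n=o(\log n)$. Section 6.2 shows that stack depth alone does not determine the cost in that range. It also remains open to characterize the grammars that can be simulated for Boolean-valued functions when no variables may be appended. Stack depth is not the exact criterion there, because the right-linear grammar then reduces to BDDs.

## A The Proof of Lemma 6.6

The leading terms of $\xi$ may cancel, so we first locate its true scale. Let $y_i$ be $\theta^{-i}$ times the sum of those terms of $\xi$ whose exponents are at least $i$. Then $y_0=\xi>2T$, and $y_i=0$ for large $i$. Choose the greatest $i$ with $|y_i|>2T$. Since $|y_i-\theta y_{i+1}|\le T$, we have $|y_i|\le(2\theta+1)T$.

If $\theta$ is an integer, then so is $y_i$, and it has $O(T)$ possible values. If $\theta=\varphi$, then $y_i=b+b'\varphi$ for integers $b,b'$. Its conjugate $b-b'/\varphi$ is a signed sum of at most $T$ nonnegative powers of $-1/\varphi$, and so has absolute value at most $T$. Hence $|b|,|b'|=O(T)$, and $y_i$ has $O(T^2)$ possible values.

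Now obtain $y$ by adding to $y_i$ the terms of $\xi$ with exponents $i-E,\dots,i-1$, scaled by $\theta^{-i}$. These form a multiset of at most $T$ elements of $\{\pm\theta^{-1},\dots,\pm\theta^{-E}\}$. Thus $y$ belongs to a set of $O(T^2)\binom{2E+T}{T}$ numbers that depends only on $\theta$, $T$ and $E$.

We have $|y|>T$ and $|\theta^{-i}\xi-y|\le T\theta^{-E-1}$. Therefore
$$\left|\frac{\theta^{-i}\xi}{y}-1\right|\le\theta^{-E-1}<\frac12 .$$
It follows that $y>0$ and $\log_\theta\xi=i+\log_\theta y+O(\theta^{-E})$. The required points are the values of $\log_\theta y$ modulo 1. $\square$
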